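# A FAILURE-RATE DICHOTOMY FOR INCREASING CONVEX RARE-EVENT SETS AND STOCHASTIC NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines for which i.i.d. inputs the probability $p$ of an increasing convex set can be estimated in time polynomial in the dimension $n$. If the input law has increasing failure rate (IFR), a cost polynomial in $n$ and $\log\log(3/p)$ suffices, given membership tests and exact quantiles. For every other law, $\log(1/p)$ is NP-hard to approximate within some constant factor, and the randomized Gap Exponential Time Hypothesis excludes cost $\mathrm{poly}(n)p^{-c}$ for some $c>0$. We then classify a much narrower problem: the probability that the shortest path in an undirected network with i.i.d. nonnegative travel times misses a deadline. It is tractable for IFR laws, #BIS-hard for their nondegenerate lattice analogues, and hard in the above sense for all remaining laws, including every lognormal law. For project networks with random and fixed durations, the boundary is log-concavity of the distribution function.

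## 1 INTRODUCTION

We study the estimation of $p=\mathsf P(\mathbf W\in\mathscr E)$, where $\mathbf W$ has independent coordinates and $\mathscr E$ is a convex set that is preserved when coordinates increase. Two classical problems have this form. The first is the probability that the fastest route through a random network misses a deadline (Frank 1969; Kulkarni 1986), a standard test case for the cross-entropy method (de Boer et al. 2005). The second, after a change of sign, is the probability that a project finishes on time (Malcolm et al. 1959).

Our starting point is the work of Ahn and Zheng (2023). They obtain bounded relative error for convex sets with smooth constraints under normal inputs, treat the probability of early arrival in a small lognormal network, and propose removing the normality assumption. Ahn et al. (2026) carry the approach to distributionally robust probabilities. These guarantees concern a fixed dimension, and dependence on the dimension can undo an asymptotically efficient method (Bai et al. 2023). We therefore ask for which input laws convexity leads to an algorithm that is efficient in both rarity and dimension.

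For increasing convex sets we give a complete answer, under standard complexity assumptions. IFR inputs admit such an algorithm (Theorem 1). For every other law, a single failure of convexity in the cumulative hazard function makes even the exponent $\log(1/p)$ hard to approximate (Theorem 2). No density, moment, or tail condition is imposed.

Our main result, Theorem 3, shows that the same boundary governs the late-arrival probability. This remains true when the network is a simple undirected graph and all edges have the same law. Thus Weibull and gamma travel times pass from tractable to NP-hard as the shape parameter falls below one, and lognormal travel times are NP-hard however small their variance. The difficulty is that the reduction has no parameters to tune: edges cannot be shifted, rescaled, or made deterministic. We overcome it by building nearly deterministic edges out of random ones through renewal theory.

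Theorem 1 combines known ideas, namely the closure properties of IFR laws (Barlow and Proschan 1975; Savits 1985) and volume estimation (Dyer et al. 1991). Our contribution is the converse. Earlier work studies the complexity of computing path-length distributions (Hagstrom 1988; Ando 2026) and the limits of isoperimetry beyond log-concavity (Chandrasekaran et al. 2009). Feng et al. (2026) prove that two-terminal unreliability, which is our problem for lengths in $\{0,1\}$ and deadline 1, is #BIS-hard to approximate. We reuse their argument for lattice laws. Our NP-hardness gadget is modelled on vertex-cover reductions for length-bounded cuts (Baier et al. 2010; see also Deineko and Woeginger 2001), in which the cost of changing an arc is chosen by the reduction. Here that cost is dictated by the given law. We know of no earlier classification over all laws.

Section 2 sets up the problem. Section 3 gives the algorithm, and Section 4 proves the converse. Section 5 treats networks with i.i.d. travel times. Section 6 covers project networks and common distributions, and Section 7 discusses limitations.

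## 2 PROBLEM FORMULATION

The *cumulative hazard function* of a real random variable $W$ is
$$H(x)=-\log\mathsf P(W\ge x)\in[0,\infty].$$
It is nondecreasing and left-continuous, hence lower semicontinuous. The law of $W$ is *IFR* if $H$ is convex on $\mathbb R$. This includes point masses. For $z>0$, the quantile $Q(z)=\sup\{x\mid H(x)\le z\}$ is finite, and
$$Q(z)\ge x\iff H(x)\le z.\tag{1}$$
A set $\mathscr E\subseteq\mathbb R^n$ is *increasing* if $\mathbf x\in\mathscr E$ and $\mathbf y\ge\mathbf x$ imply $\mathbf y\in\mathscr E$.

**Definition 1** An algorithm is *polynomially efficient* if, whenever $p>0$ and $0<\varepsilon<1$, it returns $\widehat p$ with $\mathsf P(|\widehat p-p|\le\varepsilon p)\ge3/4$ in time polynomial in the instance size, $1/\varepsilon$, and $\log(1/p)$.

Our upper bounds count membership tests, exact evaluations of $Q$, and elementary real operations; rounding errors are not analyzed. Our lower bounds are ordinary polynomial-time reductions with rational data. In them the input law $F$ is fixed, and constants may depend on it.

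Write $\alpha(\Gamma)$ for the independence number of a graph $\Gamma$. We use the following known fact.

- (F1) There are constants $r$ and $0<\beta_1<\beta_2$ such that, for graphs with $\nu$ vertices and degrees at most $r$, it is NP-hard to distinguish $\alpha(\Gamma)\ge\beta_2\nu$ from $\alpha(\Gamma)\le\beta_1\nu$ (Papadimitriou and Yannakakis 1991; Arora et al. 1998).

The randomized Gap Exponential Time Hypothesis (Gap-ETH) asserts that a gap version of sparse 3-SAT requires exponential time (Dinur 2016; Manurangsi and Raghavendra 2017). The reduction from that problem to (F1) has linear size. Hence Gap-ETH implies that, for suitable constants, the distinction in (F1) requires randomized time $2^{\Omega(\nu)}$.

**Definition 2** An estimation problem with instance size $n$ is *strongly intractable* if, for some $c>0$:

1. it is NP-hard to approximate $\log(1/p)$ within a factor $1+c$, even when $p\ge e^{-n/c}$; and
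2. under Gap-ETH, no algorithm estimates $p$ within a factor 2, with probability $3/4$, in time $\mathrm{poly}(n)p^{-c}$.

The first condition excludes polynomial efficiency unless $\mathrm{NP}=\mathrm{RP}$. The second excludes even cost $\mathrm{poly}(n)p^{-o(1)}$, the analogue of logarithmic efficiency with polynomial dependence on dimension.

Finally, #BIS is the problem of counting independent sets in bipartite graphs. It is conjectured to have no fully polynomial randomized approximation scheme, or FPRAS (Dyer et al. 2004). We call a problem *#BIS-hard* if a polynomially efficient algorithm for it would yield such a scheme.

## 3 EFFICIENT ESTIMATION FOR IFR INPUTS

We use two classical results. Suppose a convex set in $\mathbb R^n$ is given by a membership test, a ball of radius $r_0$ inside it, and a ball of radius $R_0$ containing it. Answers on its boundary may be arbitrary.

- (F2) A point of the set whose coordinate sum is within $\eta$ of the infimum can be found in time polynomial in $n$, $\log(R_0/r_0)$, and $\log(2+R_0/\eta)$ (Grötschel et al. 1988, Section 4.3).
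- (F3) Its volume can be estimated to relative error $\eta$, with failure probability $\delta$, in time polynomial in $n$, $\log(R_0/r_0)$, $1/\eta$, and $\log(1/\delta)$ (Dyer et al. 1991).

Let $Q_i$ be the quantile function of $W_i$, and define
$$\mathscr K=\{\mathbf z\in(0,\infty)^n\mid (Q_1(z_1),\dots,Q_n(z_n))\in\mathscr E\},\qquad v(t)=\operatorname{vol}\{\mathbf z\in\mathscr K\mid\|\mathbf z\|_1\le t\}.$$

**Algorithm 1** Estimation by slices

1. Set $\eta=\varepsilon/4$ and $m=1+\lceil(2/\eta)\log(2^{n+1}/\eta)\rceil$.
2. Find the least $\rho\in\{1,2,4,\dots\}$ with $\rho\mathbf 1\in\mathscr K$.
3. Apply (F2) to $\{\mathbf z\in\mathscr K\mid\|\mathbf z\|_1\le n\rho+1\}$ to obtain $\mathbf z^\circ$. Set $t_j=\|\mathbf z^\circ\|_1+j\eta$.
4. For $j=1,\dots,m$, compute an estimate $\widehat v_j$ of $v(t_j)$ by (F3), with $\delta=1/(4m)$.
5. Return $\sum_{j=1}^m(e^{-t_j}-e^{-t_{j+1}})\widehat v_j$.

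**Theorem 1** Let $W_1,\dots,W_n$ be independent with IFR laws, not necessarily equal. Let $\mathscr E$ be closed, convex, and increasing, with $p=\mathsf P(\mathbf W\in\mathscr E)>0$. Algorithm 1 has relative error at most $\varepsilon$ with probability at least $3/4$. Its cost is polynomial in $n$, $1/\varepsilon$, and $\log\log(3/p)$.

*Proof of Theorem 1.* By (1), $Q_i$ maps a standard exponential variable to a copy of $W_i$. Also by (1), convexity of $H_i$ makes $Q_i$ concave. Since $\mathscr E$ is convex and increasing, so is $\mathscr K$, and
$$p=\int_{\mathscr K}e^{-\|\mathbf z\|_1}\,\mathrm d\mathbf z=\int_0^\infty e^{-t}v(t)\,\mathrm dt.$$

Let $\mathbf z^\star$ minimize $\|\mathbf z\|_1$ over the closure of $\mathscr K$, with value $t^\star$. Contraction by one half toward $\mathbf z^\star$ gives $v(t^\star+u)\le2^nv(t^\star+u/2)$. With $u_0=(m-1)\eta$, it follows that
$$\int_{t^\star+u_0}^\infty e^{-t}v(t)\,\mathrm dt\le2^{n+1}e^{-u_0/2}p\le\eta p.$$
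Let $\Sigma$ be the output with the exact volumes in place of their estimates. Since $v$ is nondecreasing and $t^\star\le\|\mathbf z^\circ\|_1\le t^\star+\eta$,
$$p\ge\Sigma\ge\int_{t_1}^{t_{m+1}}e^{-t}v(t-2\eta)\,\mathrm dt\ge e^{-2\eta}(1-\eta)p.$$
With probability at least $3/4$, all volume estimates are accurate. The output then lies in $[(1-4\eta)p,(1+\eta)p]$.

It remains to bound the cost. If $u\mathbf 1\notin\mathscr K$, every point of $\mathscr K$ has a coordinate exceeding $u$, so $p\le ne^{-u}$. Thus Step 2 terminates with $\rho\le\max\{1,2\log(n/p)\}$. Each body in Steps 3 and 4 contains a known translate of $\{\mathbf z\ge\mathbf 0\mid\|\mathbf z\|_1\le\eta\}$, hence a known ball of radius $\eta/(2n)$. Each lies within distance $n\rho+1+m\eta$ of the origin. The claim follows from (F2) and (F3). □

## 4 INTRACTABILITY FOR ALL OTHER INPUTS

**Theorem 2** Let $F$ be any law on $\mathbb R$ that is not IFR, and let $W_1,\dots,W_n$ be i.i.d. with law $F$. Estimating $\mathsf P(\mathbf A\mathbf W\ge\mathbf b)$ is strongly intractable, even when $\mathbf A$ is a 0–1 matrix with $O(n)$ rows and at most three ones per row.

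The minimum of $k$ independent copies of $W$ has cumulative hazard $kH$. For large $k$, a rare-event probability is therefore governed by a minimization problem with cost function $H$. We turn a failure of convexity of $H$ into a switch with two positions and use such switches to encode independent sets. The construction allows approximate components, as Section 5 will require.

**Lemma 1** If $H$ is not convex, there are $x_0\in\mathbb R$ and $d>0$ such that $J(z):=H(x_0+z)$ satisfies $J(2d)<\infty$ and
$$J(z)+J(2d-z)>J(0)+J(2d)\qquad\text{for all }0<z<2d.\tag{2}$$
If $F$ is supported on $\mathbb Z$ and $H(j-1)+H(j+1)<2H(j)$ for some integer $j$, one may take $x_0=j-1$ and $d=1$.

*Proof of Lemma 1.* A lower semicontinuous midpoint-convex function is convex. Hence $H(x-u)+H(x+u)<2H(x)$ for some $x$ and some $u>0$. The lower semicontinuous function $y\mapsto H(x-y)+H(x+y)$ has a smallest minimizer $d$ on $[0,u]$, and $d>0$. Take $x_0=x-d$.

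In the integer case, (2) at $z=1$ is the hypothesis. For other $z\in(0,2)$, its left side is $H(j)+H(j+1)$, and the hypothesis implies $H(j)>H(j-1)$. □

Put $\Delta=J(2d)-J(0)$. Taking $z=d$ in (2) gives $J(d)-J(0)>\Delta/2$. Hence $\Delta>0$, and we can fix a positive integer $w$ with
$$(2w-1)(J(d)-J(0))\ge w\Delta.\tag{3}$$

**The template.** Let $\Gamma$ have $\nu$ vertices and degrees at most $r$, and let $M$ be a positive integer to be chosen. We build an acyclic directed network with source $s$, sink $t$, and nodes $u_1,u_2,u_3,u_4$ for each vertex $u$ of $\Gamma$. The *levels* of $s$, $u_i$, and $t$ are $0$, $i$, and $5$. Each vertex $u$ owns five *random arcs*:

| Number | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Arc $e$ | $s\to u_1$ | $u_1\to t$ | $u_4\to t$ | $s\to u_4$ | $u_2\to u_3$ |
| Weight $w_e$ | $M+w$ | $M$ | $M+w$ | $M$ | $2w-1$ |

It also owns the following *fixed arcs*, each with weight $w_e=1$ and a nominal length $f_e$:

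- one arc parallel to each of arcs 1–4, with $f_e=2d$;
- $u_1\to u_2$ and $u_3\to u_4$, with $f_e=0$;
- $s\to u_2$ and $u_3\to t$, with $f_e=d$;
- $u_2\to v_3$ for each neighbor $v$ of $u$, with $f_e=d$.

Every arc leads to a higher level. Arcs 1–2 and arcs 3–4 are the two switches of $u$.

Arc $e$ consists of $kw_e$ parallel *units* with identically distributed real lengths, and all units are independent. Its length $Y_e$ is the least of the unit lengths. If one unit has cumulative hazard $H_e$, then $Y_e$ has cumulative hazard $kw_eH_e$. We call the units *$\eta$-accurate* if:

- (U1) on random arcs, $J(z-\eta)-\eta\le H_e(z)\le J(z)+\eta$ for all $z\le2d$;
- (U2) on fixed arcs, $H_e(f_e)\le\eta$ and $H_e(f_e+\eta)\ge1/\eta$.

Let $T_Y$ be the length of the shortest directed path from $s$ to $t$.

**Proposition 1** Fix $r$ and $\zeta>0$. There are positive integers $M,k$ and constants $\eta,c_1,c_2>0$ such that the following holds for every $\Gamma$ and all $\eta$-accurate units, where $\Phi=c_1\nu-c_2\alpha(\Gamma)$.

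(a) $\mathsf P(T_Y\ge2d)\le\exp(-\Phi+\zeta c_2\nu)$.

(b) There is a map $\pi$ from the nodes to $[0,2d]$, with $\pi(s)=0$ and $\pi(t)=2d$, such that
$$\mathsf P\big(Y_e\ge\pi(\operatorname{head}e)-\pi(\operatorname{tail}e)\text{ for all }e\big)\ge\exp(-\Phi-\zeta c_2\nu).$$

The event in (b) implies $T_Y\ge2d$, so the two bounds determine $\log\mathsf P(T_Y\ge 2d)$ up to $\zeta c_2\nu$.

We first analyze a single vertex. For $\mathbf y\in(-\infty,2d]^5$, define
$$\Psi(\mathbf y)=(M+w)\big(J(y_1)+J(y_3)\big)+M\big(J(y_2)+J(y_4)\big)+(2w-1)J(y_5)$$
and $\sigma(\mathbf y)=\min\{y_1,d\}+\min\{y_3,d\}$. The two intended states are
$$\mathbf y^{\rm in}=(0,2d,0,2d,2d),\qquad\mathbf y^{\rm out}=(2d,0,2d,0,0).$$
With $C:=\Psi(\mathbf y^{\rm out})>0$, we have $\Psi(\mathbf y^{\rm in})=C-\Delta$. For $\eta\ge0$, let $\mathscr Y_\eta$ be the compact set of $\mathbf y\in[-5\eta,2d]^5$ satisfying
$$\min\{y_1+y_2,\ y_3+y_4,\ \sigma(\mathbf y)+y_5\}\ge2d-5\eta.$$

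**Lemma 2** For each $\tau>0$, there is an $M$ such that, for all sufficiently small $\eta$, we have $\Psi\ge C-\Delta-\tau$ on $\mathscr Y_\eta$ and $\Psi\ge C-\tau$ on $\mathscr Y_\eta\cap\{\sigma\ge d/2\}$.

*Proof of Lemma 2.* On $\mathscr Y_0$, monotonicity of $J$ gives
$$\Psi(\mathbf y)-C\ge M\big(g(y_1)+g(y_3)\big)+\varphi(y_1,y_3),\tag{4}$$
where
$$\begin{aligned}g(z)&=J(z)+J(2d-z)-J(0)-J(2d),\\ \varphi(y_1,y_3)&=w\big(J(y_1)+J(y_3)-2J(2d)\big)+(2w-1)\big(J(2d-\sigma)-J(0)\big).\end{aligned}$$
Both functions are bounded, lower semicontinuous, and independent of $M$. By (2), $g\ge0$ on $[0,2d]$, with equality only at the endpoints. At the corners of $[0,2d]^2$,
$$\varphi(0,0)=-\Delta,\qquad\varphi(2d,2d)=0,\qquad\varphi(0,2d)=\varphi(2d,0)\ge0,$$
where the last inequality is (3).

Consider a compact subset of the square that contains a corner. As $M\to\infty$, every limit point of minimizers of the right side of (4) on this subset is a corner. By lower semicontinuity, the minimum tends to the least value of $\varphi$ at the corners in the subset. Apply this to the whole square and to $\{\sigma\ge d/2\}$, which excludes $(0,0)$. For large $M$, both assertions then hold on $\mathscr Y_0$ with $\tau/2$ in place of $\tau$.

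Fix such an $M$. The compact sets $\mathscr Y_\eta$ decrease to $\mathscr Y_0$ as $\eta\downarrow0$, and $\Psi$ is lower semicontinuous. The two minima therefore converge to their values at $\eta=0$. □

*Proof of Proposition 1.* Set $\tau=\zeta\Delta/3$ and take $M$ from Lemma 2. Each vertex owns at most $13+r$ arcs, of total weight at most $\Omega=4M+4w+7+r$. Choose $\eta>0$ small enough for Lemma 2 and such that
$$\Omega\eta\le\tau,\qquad\eta<d/10,\qquad1/\eta\ge C.$$
We will take $c_1=kC$ and $c_2=k\Delta$.

For (b), let $I$ be a maximum independent set. Set
$$(\pi(u_1),\dots,\pi(u_4))=\begin{cases}(0,0,2d,2d),&u\in I,\\(2d,d,d,0),&u\notin I.\end{cases}$$
The increments of $\pi$ on the random arcs of $u$ are $\mathbf y^{\rm in}$ and $\mathbf y^{\rm out}$, respectively. On every fixed arc the increment is at most $f_e$. For $u_2\to v_3$, this uses the fact that $u$ and $v$ are not both in $I$. By independence, (U1), and (U2), the event in (b) has probability at least $\exp(-k(C\nu-\Delta|I|+\tau\nu))$. This proves (b) for any $k$.

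For (a), we claim that
$$T_Y\ge2d\quad\Longrightarrow\quad\sum_ew_eH_e(Y_e)\ge V:=(C-2\tau)\nu-\Delta\alpha(\Gamma).\tag{5}$$
Suppose $T_Y\ge2d$. Call $u$ *regular* if $Y_e<f_e+\eta$ on all fixed arcs that it owns. By (U2), any other vertex contributes at least $1/\eta\ge C$ to the sum.

For regular $u$, let $Y_1,\dots,Y_5$ be the lengths of its random arcs, and put $y_i=\min\{Y_i,2d\}-\eta$. The two-arc paths through $u_1$ and $u_4$ give
$$Y_1+Y_2\ge2d,\qquad Y_3+Y_4\ge2d,\qquad Y_1,\dots,Y_4\ge-\eta.$$
Consequently, $y_1,\dots,y_4\ge-2\eta$, and both $y_1+y_2$ and $y_3+y_4$ are at least $2d-3\eta$. Moreover,
$$\operatorname{dist}(s,u_2)\le\min\{y_1,d\}+2\eta,\qquad\operatorname{dist}(u_3,t)\le\min\{y_3,d\}+2\eta.\tag{6}$$
A path through arc 5 now gives $\sigma(\mathbf y)+Y_5\ge2d-4\eta$. Since $-4\eta\le\sigma(\mathbf y)\le2d$, we obtain $y_5\ge-5\eta$ and $\sigma(\mathbf y)+y_5\ge2d-5\eta$. Thus $\mathbf y\in\mathscr Y_\eta$. By (U1), the contribution of $u$ is at least $\Psi(\mathbf y)-\tau$.

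Let $I'$ be the set of regular vertices with $\sigma(\mathbf y)<d/2$. Suppose $u,v\in I'$ were adjacent. By (6), the shortest paths through $u_2\to v_3$ and through $v_2\to u_3$ would have total length less than $3d+10\eta<4d$. This contradicts $T_Y\ge2d$, so $I'$ is independent. By Lemma 2, vertices in $I'$ contribute at least $C-\Delta-2\tau$, and all others contribute at least $C-2\tau$. This proves (5).

A random variable's cumulative hazard, evaluated at that variable, is stochastically dominated by a standard exponential variable. The terms $kw_eH_e(Y_e)$ are independent and have this property. For $0<\theta<1$, Markov's inequality and (5) therefore give
$$\mathsf P(T_Y\ge2d)\le\theta^{-(13+r)\nu}e^{-(1-\theta)kV}.$$
Choose $\theta$ with $\theta C\le\tau/2$, and then $k$ with $(13+r)\log(1/\theta)\le k\tau/2$. Since $V\le C\nu$, the bound is at most $e^{-k(V-\tau\nu)}$, which is (a). □

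*Proof of Theorem 2.* Take $r,\beta_1,\beta_2$ from (F1), and apply Proposition 1 with $\zeta=(\beta_2-\beta_1)/4$. Give a random unit the length $W-x_0$, with its own copy of $W$, and give a fixed unit the length $f_e$. These units are $\eta$-accurate, and they remain so if each constant is raised by an amount in $[0,\eta)$. Use this freedom to place the constants on arcs leaving $s$ in $2d+\mathbb Q$ and all other constants in $\mathbb Q$.

The event $\{T_Y\ge2d\}$ is then described by one rational inequality for each directed path of units. There are $O(\nu)$ such paths, each with at most three random units, and $n=\Theta(\nu)$ variables. Proposition 1 gives
$$\big|\log(1/p)-c_1\nu+c_2\alpha(\Gamma)\big|\le\zeta c_2\nu.\tag{7}$$

Thus $\log(1/p)=O(\nu)$ always, and its ranges in the two cases of (F1) are separated by $2\zeta c_2\nu$. An approximation within a sufficiently small constant factor distinguishes the cases. For large $\nu$, so does an estimate of $p$ within a factor 2. A running time $\mathrm{poly}(n)p^{-c}$ would be $\mathrm{poly}(\nu)e^{O(c\nu)}$, which contradicts Gap-ETH for small $c$.

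The reduction uses only finitely many integer and rational constants, so no computability assumption on $F$ is needed. □

## 5 PROBABILITY OF LATE ARRIVAL WITH I.I.D. TRAVEL TIMES

Fix a law $F$ on $[0,\infty)$. An instance is a simple undirected graph with $n$ edges, two terminals $s$ and $t$, and a rational deadline $\gamma$. The edge lengths are i.i.d. with law $F$, and the target is
$$p=\mathsf P(T\ge\gamma),\qquad T=\operatorname{dist}(s,t).$$

A nondegenerate law is *arithmetic* if it is supported on $h\mathbb Z$ for some $h>0$. The largest such $h$ is its *span*. We call such a law *lattice IFR* if, for its span $h$,
$$H((j-1)h)+H((j+1)h)\ge2H(jh)\qquad\text{for all }j\in\mathbb Z.$$
These laws are never IFR on $\mathbb R$, because $H$ jumps between two finite values.

**Theorem 3** Every law $F$ on $[0,\infty)$ falls into exactly one of the following cases.

(i) $F$ is IFR. Then $p$ can be estimated at a cost polynomial in $n$, $1/\varepsilon$, and $\log\log(3/p)$ whenever $p>0$.

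(ii) $F$ is lattice IFR. Then estimating $p$ is #BIS-hard.

(iii) $F$ is neither. Then estimating $p$ is strongly intractable.

In (ii) and (iii), the deadline can be restricted to at most two values depending only on $F$.

We rescale arithmetic laws to span one. This does not affect rationality of the deadline, since for span $h$ a deadline $jh$ may be replaced by any rational number in $((j-1)h,jh]$. The key step is to produce edges of almost deterministic length.

**Lemma 3** Let $F$ be nondegenerate, let $0<\eta\le1$, and let $0<\delta\le1/2$. For every sufficiently large $\ell$, required to be an integer if $F$ is arithmetic, there is a network of internally disjoint paths, each with at least two edges, whose terminal distance $D$ satisfies
$$\mathsf P(D<\ell)\le\delta,\qquad\mathsf P(D\ge\ell+\eta)\le\delta.$$

*Proof of Lemma 3.* Put $R=(1+\log(1/\delta))/\delta>2$, and choose $\theta$ with $e^{\theta\eta}>R$. Let $\lambda=1/\mathsf E[e^{-\theta W}]$. The law $F_\theta(\mathrm dx)=\lambda e^{-\theta x}F(\mathrm dx)$ has finite positive mean and the same support as $F$. Let $U_\theta=\sum_{m\ge0}F_\theta^{*m}$ be its renewal measure, and let $S_m$ be a sum of $m$ independent copies of $W$. Then
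$$\Lambda(x):=\sum_{m\ge0}\lambda^m\mathsf P(S_m<x)=e^{\theta x}\int_{[0,x)}e^{-\theta(x-y)}U_\theta(\mathrm dy).$$

The function $u\mapsto e^{-\theta u}\mathbb 1\{u>0\}$ is directly Riemann integrable. By the key renewal theorem (Feller 1971, Section XI.1), the last integral has a finite positive limit as $x\to\infty$, along the integers in the arithmetic case. An atom of $F_\theta$ at zero only multiplies $U_\theta$ by a constant.

Hence $\Lambda(\ell+\eta)/\Lambda(\ell)$ tends to $e^{\theta\eta}$ in the nonarithmetic case. In the arithmetic case $\Lambda(\ell+\eta)=\Lambda(\ell+1)$, and the limit is $e^\theta$. Both limits exceed $R$. For each large $\ell$, some term of the series must therefore satisfy
$$q:=\mathsf P(S_m<\ell+\eta)>R\,\mathsf P(S_m<\ell).$$
Once $\ell$ is so large that $\mathsf P(W<\ell)\ge1/2$, this forces $m\ge2$.

Take $K=\lceil\log(1/\delta)/q\rceil$ parallel paths of $m$ edges. Then $\mathsf P(D\ge\ell+\eta)=(1-q)^K\le\delta$, and $\mathsf P(D<\ell)\le Kq/R\le\delta$. □

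*Proof of Theorem 3.* **Case (i).** The distance $T$ is a minimum of linear functions with nonnegative coefficients. Thus $\{T\ge\gamma\}$ is closed, convex, and increasing, and membership is a shortest-path computation. Theorem 1 applies.

**Case (iii).** Take $x_0$ and $d$ from Lemma 1, using its integer version if $F$ is arithmetic. Apply Proposition 1 with the same $r$ and $\zeta$ as in the proof of Theorem 2. We may assume $\eta\le1$. Choose $\delta\le1/2$ such that
$$-\log(1-\delta)\le\eta,\qquad\delta e^{J(2d)}\le\eta,\qquad\delta\le e^{-1/\eta}.$$
Let $L\ge2d$ be large. Take $L$ to be an integer in the arithmetic case, and choose it so that $5L+2d$ is rational otherwise. Set $\gamma=5L+2d$.

Consider a template arc from level $i$ to level $j$. We realize each of its units by an undirected network with its own interior vertices:

- a fixed unit is the network of Lemma 3 for $\ell=(j-i)L+f_e$;
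- a random unit is one edge in series with the network of Lemma 3 for $\ell=(j-i)L-x_0$.

Only finitely many values of $\ell$ occur, and all are admissible for large $L$. The resulting graph is simple and has $\Theta(\nu)$ edges.

Define the template length of a unit as its terminal distance minus $(j-i)L$. A fixed unit has template length $f_e+D-\ell$, so (U2) follows from Lemma 3. A random unit has template length $Y=W-x_0+D-\ell$, with $W$ and $D$ independent. For $z\le2d$,
$$(1-\delta)e^{-J(z)}\le\mathsf P(Y\ge z)\le e^{-J(z-\eta)}+\delta\le(1+\eta)e^{-J(z-\eta)}.$$
This proves (U1).

Every directed template path climbs five levels, so $T\le5L+T_Y$. Hence $\{T\ge\gamma\}\subseteq\{T_Y\ge2d\}$.

For a lower bound on $p$, suppose the event in Proposition 1(b) occurs, and put $\Pi(x)=L\cdot\operatorname{level}(x)+\pi(x)$. Since $L\ge2d$, every arc satisfies
$$0\le\Pi(\operatorname{head}e)-\Pi(\operatorname{tail}e)\le(j-i)L+Y_e.$$
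Crossing any of its units in either direction therefore takes at least the absolute change in $\Pi$. A simple $s$–$t$ path that enters a unit must cross it, so $T\ge\Pi(t)-\Pi(s)=\gamma$.

The two bounds of Proposition 1 now give (7), and the proof concludes as for Theorem 2.

**Case (ii).** We use the cut construction of Provan and Ball (1983) with amplification, as do Feng et al. (2026). Let $\Gamma$ be bipartite with parts $U$ and $V$, with $\nu$ vertices, $m\ge1$ edges, and $N$ independent sets. We may assume that it has no isolated vertices, since each merely doubles $N$.

For each edge $uv$ with $u\in U$ and $v\in V$, create three separate *links* $su$, $uv$, and $vt$. Each link consists of $k$ internally disjoint two-edge paths. Let $a$ be the least point of the support of $F$. Call a link *open* if one of its paths has both edge lengths equal to $a$. Links are closed independently with probability $x=(1-\mathsf P(W=a)^2)^k\in(0,1)$. Set $\gamma=6a+1$.

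For $X\subseteq U$ and $Z\subseteq V$, let $\mathscr C(X,Z)$ consist of the links between $s$ and $X$, between $Z$ and $t$, and between $U\setminus X$ and $V\setminus Z$. Its size is $m$ plus the number of edges of $\Gamma$ between $X$ and $Z$. Distinct pairs give distinct sets.

If $T\ge\gamma$, there is no open route $s,u,v,t$. Let $X$ be the set of vertices of $U$ with no open link to $s$, and let $Z$ be the set of vertices of $V$ with an open link to $U\setminus X$. Then all links of $\mathscr C(X,Z)$ are closed.

Conversely, if $X\cup Z$ is independent, then $\mathscr C(X,Z)$ separates $s$ from $t$. Every $s$–$t$ path has at least six edges, so a path of length at most $6a$ uses only open links. Closing this cut therefore forces $T\ge\gamma$.

The union bound and Bonferroni's inequality yield
$$Nx^m-N^2x^{m+1}\le p\le Nx^m+2^\nu x^{m+1}.$$
Thus $p/x^m$ equals $N$ up to relative error $2^\nu x$, which is at most $\varepsilon$ for some $k=O(\nu+\log(1/\varepsilon))$. Finally, $x^m$ is itself a late-arrival probability: place $m$ links in parallel between $s$ and $t$, with deadline $2a+1$. Both probabilities have logarithms of order $km$. A polynomially efficient algorithm would therefore give an FPRAS for $N$. □

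## 6 APPLICATIONS

### 6.1 Project Completion

A project network is an acyclic directed graph in which each arc has either a given nonnegative rational duration or an independent duration with law $F$ on $[0,\infty)$. The completion time $T_{\max}$ is the length of the longest $s$–$t$ path.

**Corollary 1** If $x\mapsto\mathsf P(W\le x)$ is log-concave, then $p=\mathsf P(T_{\max}\le\gamma)$, when positive, can be estimated at a cost polynomial in the network size, $1/\varepsilon$, and $\log\log(3/p)$. For every other $F$, the problem is strongly intractable.

*Proof of Corollary 1.* The condition says exactly that $-W$ is IFR. The event is closed, convex, and increasing in the negated durations, so Theorem 1 gives the first claim.

For the second, use the units in the proof of Theorem 2 for the law of $-W$. A unit of length $Y$ from level $i$ to level $j$ is given the duration $(j-i)L-Y$. For large $L$, this is a nonnegative constant, or such a constant in series with one copy of $W$. Choose $L$ so that $\gamma=5L-2d$ is rational, and choose the perturbations in $[0,\eta)$ so that the fixed durations are rational. Then $T_{\max}\le\gamma$ if and only if $T_Y\ge2d$, so (7) holds. □

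### 6.2 Common Distributions

Table 1 applies Theorem 3 and Corollary 1. The shape properties are standard; see Bagnoli and Bergstrom (2005) for the continuous laws. A finite convex cumulative hazard function grows at least linearly. Hence every travel-time law with no finite positive exponential moment is non-IFR, and it is not lattice IFR either.

Table 1: Complexity for nondegenerate members of common families on $[0,\infty)$.

| Law | Late arrival | On-time project completion |
|---|---|---|
| Exponential, uniform, gamma or Weibull with shape $\ge1$ | Polynomially efficient | Polynomially efficient |
| Lognormal, Pareto, gamma or Weibull with shape $<1$ | Strongly intractable | Polynomially efficient |
| Geometric, Poisson, binomial | #BIS-hard | Strongly intractable |
| Two-point law on $\{1,3\}$ | Strongly intractable | Strongly intractable |

Discretization can thus destroy tractability. Exponential travel times admit a polynomially efficient algorithm, whereas rounding them up to integers gives a geometric law and a #BIS-hard problem.

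## 7 CONCLUSION

We have shown that the IFR property separates tractable from hard input laws for increasing convex sets, and that it does so already for late arrival in networks with i.i.d. travel times. In particular, unless $\mathrm{NP}=\mathrm{RP}$, no importance sampling, splitting, or other method is polynomially efficient for late arrival in all lognormal networks.

The results have several limitations. First, the lower bounds are worst-case statements over growing instances, and their constants may be very small. They do not conflict with bounded relative error for a fixed network, and they do not concern the early-arrival tail. Second, Algorithm 1 establishes a complexity bound and has not been tuned for practice. Third, for lattice IFR laws we prove only #BIS-hardness. Whether these cases are NP-hard or reduce to #BIS includes the question left open by Feng et al. (2026) for two-terminal unreliability. Planar networks and dependent travel times also remain to be classified.

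## REFERENCES

Ahn, D., H. Chen, and L. Zheng. 2026. "Wasserstein Distributionally Robust Rare-Event Simulation". arXiv:2601.01642.

Ahn, D., and L. Zheng. 2023. "Conditional Importance Sampling for Convex Rare-Event Sets". In *Proceedings of the 2023 Winter Simulation Conference*. IEEE.

Ando, E. 2026. "The Complexity of Computing Path Length Distributions with Edges i.i.d. Random via Local Uniformity". arXiv:2607.10195.

Arora, S., C. Lund, R. Motwani, M. Sudan, and M. Szegedy. 1998. "Proof Verification and the Hardness of Approximation Problems". *Journal of the ACM* 45(3):501–555.

Bagnoli, M., and T. Bergstrom. 2005. "Log-Concave Probability and Its Applications". *Economic Theory* 26(2):445–469.

Bai, Y., A. B. Dieker, and H. Lam. 2023. "Curse of Dimensionality in Rare-Event Simulation". In *Proceedings of the 2023 Winter Simulation Conference*. IEEE.

Baier, G., T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella. 2010. "Length-Bounded Cuts and Flows". *ACM Transactions on Algorithms* 7(1):Article 4.

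Barlow, R. E., and F. Proschan. 1975. *Statistical Theory of Reliability and Life Testing*. New York: Holt, Rinehart and Winston.

Chandrasekaran, K., A. Deshpande, and S. Vempala. 2009. "Sampling Harmonic Concave Functions: The Limit of Convexity Based Isoperimetry". arXiv:0906.2448.

de Boer, P.-T., D. P. Kroese, S. Mannor, and R. Y. Rubinstein. 2005. "A Tutorial on the Cross-Entropy Method". *Annals of Operations Research* 134:19–67.

Deineko, V. G., and G. J. Woeginger. 2001. "Hardness of Approximation of the Discrete Time-Cost Tradeoff Problem". *Operations Research Letters* 29(5):207–210.

Dinur, I. 2016. "Mildly Exponential Reduction from Gap 3SAT to Polynomial-Gap Label-Cover". *Electronic Colloquium on Computational Complexity*, TR16-128.

Dyer, M., A. Frieze, and R. Kannan. 1991. "A Random Polynomial-Time Algorithm for Approximating the Volume of Convex Bodies". *Journal of the ACM* 38(1):1–17.

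Dyer, M., L. A. Goldberg, C. Greenhill, and M. Jerrum. 2004. "The Relative Complexity of Approximate Counting Problems". *Algorithmica* 38(3):471–500.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Volume II. 2nd ed. New York: Wiley.

Feng, W., Y. Fu, and H. Guo. 2026. "Approximating Two-Terminal Network Reliability". arXiv:2608.02523.

Frank, H. 1969. "Shortest Paths in Probabilistic Graphs". *Operations Research* 17(4):583–599.

Grötschel, M., L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

Hagstrom, J. N. 1988. "Computational Complexity of PERT Problems". *Networks* 18(2):139–147.

Kulkarni, V. G. 1986. "Shortest Paths in Networks with Exponentially Distributed Arc Lengths". *Networks* 16(3):255–274.

Malcolm, D. G., J. H. Roseboom, C. E. Clark, and W. Fazar. 1959. "Application of a Technique for Research and Development Program Evaluation". *Operations Research* 7(5):646–669.

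Manurangsi, P., and P. Raghavendra. 2017. "A Birthday Repetition Theorem and Complexity of Approximating Dense CSPs". In *Proceedings of the 44th International Colloquium on Automata, Languages, and Programming*, Article 78.

Papadimitriou, C. H., and M. Yannakakis. 1991. "Optimization, Approximation, and Complexity Classes". *Journal of Computer and System Sciences* 43(3):425–440.

Provan, J. S., and M. O. Ball. 1983. "The Complexity of Counting Cuts and of Computing the Probability That a Graph Is Connected". *SIAM Journal on Computing* 12(4):777–788.

Savits, T. H. 1985. "A Multivariate IFR Class". *Journal of Applied Probability* 22(1):197–204.
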